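# Spurious Modes and a Sharp Stability Threshold for Distributed Koopman Operator Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether consensus-based Koopman learning returns a stable model when the observed system is stable and the centralized estimate is exact. For the algorithm of Azarbahram, Liu and Incremona, the answer depends on the network. The learned operator retains the true modes but acquires spurious ones, which are confined to a scaled numerical range. For $r$ modes and $N$ snapshot pairs, the operator is stable whenever the ratio of algebraic connectivity to local data energy exceeds $\cosh\xi-1$, where $\xi\tanh(\xi/2)=\frac12\log\big(\binom{N+r}{r}/\binom Nr\big)$. On every connected graph, this threshold is asymptotically exact as $r\to\infty$, uniformly in $N\ge r$. For modes with a small damping rate $\sigma$, the window length beyond which every network is safe is asymptotic to $\log(1/\sigma)/(2\sigma)$. Closed-form examples exhibit the instability, and an explicit consensus gain removes it.

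## I. Introduction

Predictive navigation relies on forecasts of the environment over many sampling periods. These forecasts are often produced by iterating a learned linear model, so an unstable eigenvalue can turn a small sensing error into a large error at the end of the horizon.

Extended dynamic mode decomposition (EDMD) [2] builds such a model by fitting a Koopman matrix to lifted snapshots. Azarbahram, Liu and Incremona [1] distribute the fit over agents that each hold part of the observables, and prove convergence to a least-squares solution. With image data, however, observables far outnumber snapshots, and there are infinitely many solutions. In the experiment of [1], the distributed and centralized matrices differ by about 43% in Frobenius norm. The distributed spectrum is more dispersed, and its stability is checked on a plot. It is natural to ask where the additional eigenvalues come from and what keeps them inside the unit circle.

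Earlier work does not settle this question. The distributed Koopman scheme in [3] and the network solvers in [4], [5] come with convergence guarantees for the iteration, which say nothing about the stability of the fitted model. The analysis in [6] shows that partitioning features can damage generalization, but it treats static regression with a central aggregator. The centralized methods in [7], [8] enforce stability through data-dependent regularization or constraints.

This paper answers the question when the observed trajectory spans an invariant subspace. This is the most favorable case, since centralized EDMD then recovers the modes exactly. Theorem 1 locates the spurious eigenvalues. Theorem 2, the main result, determines the connectivity needed to keep them stable. Theorem 3 determines the window length that makes connectivity irrelevant for damped systems.

One ingredient is an extrapolation bound for linear recurrences. Its closest relatives are the endpoint inequalities of Halász, Kós, Denisov and Erdélyi for exponential sums, described in [9], where polynomials are suspected to be extremal. Those inequalities, and the recent bounds in [10], are optimal up to constants. Asymptotics for fixed roots appear in [11], and minimizers for coincident roots in [12]. The threshold requires the exact finite-sample constant, so a proof is included.

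Section II states the problem, Section III contains the results, Section IV gives examples, and Section V concludes.

*Notations and definitions.* The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $M^*$ the conjugate transpose, and $M^\dagger$ the pseudoinverse. A matrix is *Schur* if its eigenvalues lie in the open unit disc. The numerical range $W(M)=\{u^*Mu:u\in\mathbb C^r,\ \|u\|=1\}$ is convex, and $w(M)=\max_{\omega\in W(M)}|\omega|$. The graph $G$ is undirected and connected, with $p\ge2$ nodes. Its Laplacian $L$ has eigenvalues $0=\nu_1<\nu_2\le\dots\le\nu_p$.

## II. Preliminaries and Problem Statement

### A. Distributed Koopman learning

Let $x_0,\dots,x_N\in\mathbb R^n$ be consecutive lifted snapshots, and set $X=[x_0,\dots,x_{N-1}]$ and $Y=[x_1,\dots,x_N]$. The centralized estimate is $K_{\rm c}=YX^\dagger$. Agent $i$ holds the row blocks $X_i,Y_i\in\mathbb R^{n_i\times N}$. The algorithm of [1] is

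$$
\begin{aligned}
K_i^+&=K_i-\alpha S_iX_i^\top,\\
S_i^+&=S_i+(K_i^+-K_i)X_i-\alpha\sum_{j\sim i}(S_i-S_j).
\end{aligned}\tag{1}
$$

It starts from $K=[K_1,\dots,K_p]=0$ and $S=[S_1,\dots,S_p]=-\operatorname{diag}(Y_1,\dots,Y_p)$. Define the *local data energy*

$$\beta:=\max_i\|X_i\|^2 .$$

### B. Orthogonal polynomial preliminaries

Integrals without limits are taken over the unit circle with normalized arc length. For a polynomial $\Phi$ of nominal degree $m$, its reversal is $\Phi^\#(z)=z^m\overline{\Phi(1/\bar z)}$. Let $h\ge0$ be a nonzero trigonometric polynomial, let $\Phi_m$ be its monic orthogonal polynomials, and put $E_m=\int|\Phi_m|^2h$. Among monic polynomials of degree $m$, $\Phi_m$ is the unique minimizer of this integral. The Szegő recursion and Szegő's theorem [13] give

$$
E_{m+1}=(1-|\vartheta_m|^2)E_m,\qquad
\vartheta_mE_m=\int\bar z\,\overline{\Phi_m}\,\Phi_m^\#\,h,\qquad
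E_m\downarrow\exp\int\log h. \tag{2}
$$

The reproducing kernel $R$ at a point $\lambda$, for polynomials of degree at most $m$, satisfies the Christoffel–Darboux formula

$$
E_{m+1}(1-\bar\lambda z)R(z)=\overline{\Phi_{m+1}^\#(\lambda)}\,\Phi_{m+1}^\#(z)-\overline{\Phi_{m+1}(\lambda)}\,\Phi_{m+1}(z). \tag{3}
$$

We also use the orthonormal polynomials $\pi_0,\dots,\pi_{N-1}$ for counting measure on $\{0,\dots,N-1\}$. They satisfy $\pi_j(N-1-k)=(-1)^j\pi_j(k)$. Moreover, $\pi_j(N-1-k)$ is a positive multiple of the Hahn polynomial ${}_3F_2(-j,j+1,-k;1,1-N;1)$, whose squared norm is $\frac{(N+j)!\,(N-1-j)!}{(2j+1)\,(N-1)!^2}$ [14, §9.5]. Evaluation at $k=0$ and, by the Chu–Vandermonde sum, at $k=-1$ yields

$$
\begin{gathered}
\pi_j(N)=\sqrt{2\delta_j}\,e^{t_j},\qquad \pi_j(N-1)=\sqrt{2\delta_j}\,e^{-t_j},\\
\delta_j:=\frac{2j+1}{2N},\qquad t_j:=\frac12\sum_{l=1}^j\log\frac{N+l}{N-l}.
\end{gathered}\tag{4}
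$$

### C. Problem statement

**Assumption 1.** There is a real Schur matrix $A$ with $x_{k+1}=Ax_k$ for $k<N$, and $x_N$ belongs to $\mathcal R:=\operatorname{range}X$.

The second condition holds as soon as $N$ reaches the dimension spanned by the orbit. Let $r=\operatorname{rank}X\le N$, and factor $X=OZ$ with $O\in\mathbb R^{n\times r}$ and $ZZ^\top=I_r$. Since $\mathcal R$ is invariant under $A$, we have $AO=OF$ for a Schur matrix $F$, whose eigenvalues are the *true modes*. Thus $Y=OFZ$, and the columns $\zeta_k=F^k\zeta_0$ of $Z$ obey

$$
\sum_{k<N}\zeta_k\zeta_k^\top=I,\qquad F=\sum_{k<N}\zeta_{k+1}\zeta_k^\top,\qquad FF^\top=I+\zeta_N\zeta_N^\top-\zeta_0\zeta_0^\top. \tag{5}
$$

Call a real pair $(F,\zeta_0)$ *admissible* if $F$ is Schur and the first identity holds. The other two then follow. Any trajectory of a real $r\times r$ Schur matrix whose first $N$ states span $\mathbb R^r$ becomes admissible after whitening.

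The spectrum of $K_{\rm c}=OFO^\dagger$ consists of the true modes and zeros, so $K_{\rm c}$ is Schur. Let $K_{\rm d}$ denote the limit of (1). The problem is to determine

$$
\kappa_G(N,r):=\sup\{\nu_2/\beta:\ K_{\rm d}\text{ is not Schur}\},
$$

where the supremum runs over all rank-$r$ data on $G$ that satisfy Assumption 1, with arbitrary block sizes $n_i$.

## III. Main Results

### A. The learned operator and its spurious modes

Partition $O$ into row blocks $O_i$, so that $X_i=O_iZ$. Define

$$
\mathbf O=\operatorname{diag}(O_i),\quad \Gamma=\mathbf O^\top\mathbf O,\quad \mathbf F=I_p\otimes F,\quad \mathbf L=L\otimes I_r,\quad H=\Gamma+\mathbf L .
$$

Note that $\|\Gamma\|=\beta$. The first lemma identifies the solution selected by the algorithm.

**Lemma 1.** *Under Assumption 1, $H\succ0$. For $0<\alpha<2/\|H\|$, the iteration (1) converges to*

$$K_{\rm d}=\mathbf O\mathbf FH^{-1}\mathbf O^\top, \tag{6}$$

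*and $K_{\rm d}O=OF$.*

*Proof.* If $v^\top Hv=0$, then $v=1_p\otimes v_0$ and $Ov_0=0$, so $v=0$.

Put $\mathbf Z=I_p\otimes Z$, $\mathbf X=\mathbf O\mathbf Z$ and $\tilde H=\mathbf X^\top\mathbf X+L\otimes I_N$. Then (1) reads $K^+=K-\alpha S\mathbf X^\top$ and $S^+=S(I-\alpha\tilde H)$. Since $S(0)=-\mathbf O\mathbf F\mathbf Z$ and $\mathbf Z\tilde H=H\mathbf Z$,

$$K(t)=\alpha\,\mathbf O\mathbf F\sum_{s<t}(I-\alpha H)^s\,\mathbf O^\top ,$$

which converges to (6). Finally, $\mathbf O^\top O=H(1_p\otimes I_r)$ gives $K_{\rm d}O=OF$. ∎

The step-size condition of [1] amounts to $\alpha<2/\|\tilde H\|$ and is therefore covered. Lemma 1 shows that $K_{\rm d}$ fits the data exactly and retains the true modes. Its other eigenvalues, those of the induced map on the quotient by $\mathcal R$, are called *spurious*.

**Theorem 1.**

*(i) Under Assumption 1, every nonzero spurious eigenvalue has the form*

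$$\mu=\theta\omega,\qquad \omega\in W(F),\qquad 0<\theta\le\frac{\beta}{\beta+\nu_2}.$$

*(ii) Fix $G$, $\beta>0$, an admissible pair $(F,\zeta_0)$ and a real unit vector $u$. There are data satisfying Assumption 1, with this pair and this energy, that have a spurious eigenvalue arbitrarily close to $\frac{\beta}{\beta+\nu_2}u^\top Fu$. Every $X_i$ can be taken of rank $r$.*

*Proof.* (i) Complexify $\mathcal R$, and choose $y\notin\mathcal R$ and $c\in\mathbb C^r$ with $K_{\rm d}y=\mu y+Oc$. Set $v=H^{-1}\mathbf O^\top y$ and $J=v^*\mathbf Lv$. If $J=0$, then $v=1_p\otimes v_0$ and $K_{\rm d}y=OFv_0$, which forces $y\in\mathcal R$. Hence $J>0$.

Multiplying $\mathbf O\mathbf Fv=\mu y+Oc$ by $\mathbf O^\top$ gives

$$\Gamma d=\mu\mathbf Lv,\qquad d:=\mathbf Fv-\mu v-1_p\otimes c .$$

Therefore $d^*\Gamma d=\bar\mu\,v^*\mathbf Ld=\bar\mu(\omega-\mu)J$, where

$$
\omega=\frac{\sum_{i\sim j}(v_i-v_j)^*F(v_i-v_j)}{\sum_{i\sim j}\|v_i-v_j\|^2}\in W(F)
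$$

by convexity. Thus $\omega=(1+s)\mu$ with $s=d^*\Gamma d/(|\mu|^2J)$. The bound

$$\beta\,d^*\Gamma d\ge\|\Gamma d\|^2=|\mu|^2\|\mathbf Lv\|^2\ge|\mu|^2\nu_2J$$

shows that $s\ge\nu_2/\beta$.

(ii) Give every agent the block $O_i=O_0:=\sqrt\beta\,uu^\top+\varepsilon(I-uu^\top)$, with $0<\varepsilon\le\sqrt\beta$. Assumption 1 holds with $A=I_p\otimes O_0FO_0^{-1}$. Diagonalizing $L$ splits (6) into the blocks

$$O_0F(O_0^\top O_0+\nu_kI)^{-1}O_0^\top,\qquad k=1,\dots,p. \tag{7}$$

The first block acts on $\mathcal R$, and the others carry the spurious eigenvalues. As $\varepsilon\to0$, the second block tends to $\frac{\beta}{\beta+\nu_2}(u^\top Fu)\,uu^\top$. ∎

**Remark 1.** Part (i) is in the spirit of the numerical-range inclusions for spectra of products in [15]. In part (ii), each agent could identify the system exactly on its own, so any instability there is created by the consensus scheme.

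### B. The connectivity threshold

It remains to determine how large $W(F)$ can be. Two lemmas are needed, both involving

$$
B(N,r):=\frac{\binom{N+r}{r}}{\binom Nr}=\prod_{l=1}^r\frac{N+l}{N+1-l}.
$$

The first uses an integration by parts that is familiar for semiclassical weights [16].

**Lemma 2.** *Let $|\lambda_1|,\dots,|\lambda_r|\le1$ and $N\ge r$. Then $\chi(z)=\prod_j(z-\lambda_j)$ has a monic multiple $z^N+\sum_{k<N}q_kz^k$ with $\sum_{k<N}|q_k|^2\le B(N,r)-1$.*

*Proof.* Take $h=|\chi|^2$. The quantity $E_m$ is a ratio of positive Gram determinants, so it is a smooth function of the roots. Let $M_m$ be its maximum over the closed polydisc. By Parseval's identity, it suffices to prove $M_m\le B(m+r,r)$. We claim that, at a maximizer of $E_m$,

$$|\vartheta_m|\le\frac{r}{m+r+1}. \tag{8}$$

Since $B(N+1,r)/B(N,r)=1-r^2/(N+1)^2$, equations (2) and (8) imply that $M_m/B(m+r,r)$ is nondecreasing in $m$. Also $\int\log h=0$, so (2) and Dini's theorem give $M_m\to1$. The ratio thus increases to $1$, and the lemma follows.

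To prove (8), write $\Phi=\Phi_m$ and $E=E_m$. On the circle,

$$
\bar z\,\bar\Phi\,\Phi^\#h=z^{-m-1-r}(\Phi^\#)^2\prod_j(z-\lambda_j)(1-\bar\lambda_jz).
$$

Applying $z\,d/dz$ to this Laurent polynomial and integrating gives zero. The term $2\int(\Phi^\#)'\,\bar\Phi h$ vanishes by orthogonality, leaving

$$
(m+r+1)\vartheta_mE=\sum_jT_j,\qquad
T_j:=\int\Big(\frac1{z-\lambda_j}-\frac{\bar\lambda_j}{1-\bar\lambda_jz}\Big)\Phi^\#\bar\Phi\,h .
$$

It suffices to show that $|T_j|\le E$ for each $j$.

Fix $\lambda=\lambda_j$. Let $\langle\cdot,\cdot\rangle$ be the inner product with weight $\prod_{l\ne j}|z-\lambda_l|^2$, linear in its first argument. Put $P=(z-\lambda)\Phi$ and $\tau=\langle1,P\rangle$. Then $\langle P,P\rangle=E$, and orthogonality of $\Phi$ gives

$$
\int\frac{g\,\bar\Phi\,h}{z-\lambda}=\langle g,P\rangle=\tau g(\lambda)\qquad(\deg g\le m). \tag{9}
$$

When $\lambda$ is replaced by $\lambda+\epsilon$, the new value of $E_m$ is at most $\langle P-\epsilon\Phi,P-\epsilon\Phi\rangle$, with equality at $\epsilon=0$. Both functions are smooth in $\epsilon\in\mathbb C$. Hence the first variation of $E_m$ is $-2\operatorname{Re}(\epsilon\tau\Phi(\lambda))$.

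*Case $|\lambda|=1$.* The two terms in the bracket defining $T_j$ both equal $1/(z-\lambda)$. Thus $|T_j|=2|\tau\Phi^\#(\lambda)|=2|\tau\Phi(\lambda)|$. Stationarity along the circle makes $\lambda\tau\Phi(\lambda)$ real. By (9) and the identity $\operatorname{Re}\frac{\lambda}{z-\lambda}=-\frac12$, its real part is $-E/2$. Hence $|T_j|=E$.

*Case $|\lambda|<1$.* Stationarity gives $\tau\Phi(\lambda)=0$. Let $\Psi$ be the monic orthogonal polynomial of degree $m+1$ for $\langle\cdot,\cdot\rangle$, and let $D=\langle\Psi,\Psi\rangle$. If $\tau=0$, then $P=\Psi$, and moving $\lambda$ to a point where $\Psi\ne0$ strictly increases $E_m$. This contradicts maximality, so $\Phi(\lambda)=0$. Consequently $\Phi^\#/(1-\bar\lambda z)$ is a polynomial of degree less than $m$, and $T_j=\tau\Phi^\#(\lambda)$.

By (9), $P=\Psi+\bar\tau R$, where $R$ is the reproducing kernel at $\lambda$ for $\langle\cdot,\cdot\rangle$ in degree $m$. Set

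$$b=\Psi(\lambda),\qquad c=\Psi^\#(\lambda),\qquad \ell=1-|\lambda|^2,\qquad \Delta=|c|^2-|b|^2 .$$

Formula (3) gives $\Delta=D\ell R(\lambda)>0$. From $P(\lambda)=0$ we obtain

$$
\tau=-\frac{D\ell\,\bar b}{\Delta},\qquad E=D+|\tau|^2R(\lambda)=\frac{D\,(|c|^2-|\lambda b|^2)}{\Delta},
$$

$$
(1-\bar\lambda z)P=(1-\bar\lambda z)\Psi-\frac{\ell b}{\Delta}\,(\bar c\,\Psi^\#-\bar b\,\Psi). \tag{10}
$$

Let $V=c\Psi'(\lambda)-b(\Psi^\#)'(\lambda)$. Since $P$ has a double zero at $\lambda$, differentiating (10) there gives $\ell\bar cV/\Delta=\bar\lambda b$. Reversing (10) in degree $m+2$ gives

$$(z-\lambda)P^\#=(z-\lambda)\Psi^\#-\frac{\ell\bar b}{\Delta}\,z\,(c\Psi-b\Psi^\#).$$

Differentiating this identity at $\lambda$ yields

$$
\ell\,\Phi^\#(\lambda)=P^\#(\lambda)=c-\frac{\ell\bar b\lambda V}{\Delta}=\frac{|c|^2-|\lambda b|^2}{\bar c}.
$$

Therefore $T_j=-E\,\bar b/\bar c$, and $|T_j|<E$ because $\Delta>0$. ∎

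Lemma 2 will show that $F$ is a contraction up to a rank-one defect of controlled size. The resulting norm bound alone would lose a factor of two in the threshold for short windows. The next lemma recovers this factor by using stability a second time. Its auxiliary function is modeled on the characteristic function of a contraction [17].

**Lemma 3.** *Suppose that the spectrum of $F$ lies in the closed unit disc, that $FF^*\preceq I+gg^*$, and that $1+\|g\|^2\le e^{2a}$ with $a>0$. Then $w(F)\le\cosh\xi$, where $\xi>0$ solves $\xi\tanh(\xi/2)=a$.*

*Proof.* For $|z|<1$, define the analytic functions

$$y(z)=(I-zF)^{-1}g,\qquad \varphi(z)=\frac{1+g^*y(z)}{\sqrt{1+\|g\|^2}} .$$

The hypothesis gives $F^*(I+gg^*)^{-1}F\preceq I$. Since $zFy=y-g$,

$$
|z|^2\|y\|^2\ge(y-g)^*(I+gg^*)^{-1}(y-g)=\|y\|^2+1-|\varphi|^2 .
$$

That is,

$$|\varphi(z)|^2\ge1+(1-|z|^2)\|y(z)\|^2. \tag{11}$$

Hence $\log|\varphi|$ is harmonic and nonnegative on the disc, and $\log|\varphi(0)|\le a$. On the circle $|z|=e^{-\xi}$, Harnack's inequality gives $\log|\varphi(z)|\le a\coth(\xi/2)=\xi$. By (11), $\|zy(z)\|\le1$ on that circle. Since $zg=(I-zF)\,zy$, it follows that

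$$
|z|^2gg^*\preceq(I-zF)(I-zF)^*\preceq(1+|z|^2)I-zF-\bar zF^*+|z|^2gg^* .
$$

Thus $zF+\bar zF^*\preceq(1+|z|^2)I$ for every argument of $z$. This gives $w(F)\le(1+|z|^2)/(2|z|)=\cosh\xi$. ∎

The main theorem can now be stated.

**Theorem 2.** *For $2\le r\le N$, let $a=\frac12\log B(N,r)$, and let $\xi>0$ solve $\xi\tanh(\xi/2)=a$. For every connected graph,*

$$
\max\Big\{\frac{r\sqrt{r^2-1}}{2N},\ \sinh a-2\Big\}\ \le\ \kappa_G(N,r)\ \le\ \cosh\xi-1 . \tag{12}
$$

*Moreover, uniformly over $N\ge r$ and over $G$,*

$$
\kappa_G(N,r)=(1-o(1))(\cosh\xi-1)\qquad\text{as }r\to\infty. \tag{13}
$$

*Proof. Upper bound.* Apply Lemma 2 to the characteristic polynomial of $F$. The Cayley–Hamilton theorem gives $\zeta_N=-Zq$, where $q=(q_0,\dots,q_{N-1})^\top$. Hence $1+\|\zeta_N\|^2\le e^{2a}$. By (5) and Lemma 3, $w(F)\le\cosh\xi$. Theorem 1(i) then shows that $K_{\rm d}$ is Schur whenever $\nu_2/\beta>\cosh\xi-1$.

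*Lower bounds.* Theorem 1(ii) gives

$$\kappa_G(N,r)\ge\frac{u^\top Fu}{\|u\|^2}-1 \tag{14}$$

for every admissible pair and every real $u\neq0$. Consider the polynomial trajectory $\zeta_k=(\pi_0(k),\dots,\pi_{r-1}(k))^\top$. It satisfies (5) with a unit lower triangular $F$. Whitening $\rho^k\zeta_k$ produces admissible matrices that tend to $F$ as $\rho\uparrow1$, so (14) also holds for this $F$.

For $i<j$, shifting the summation index and using orthogonality gives

$$
F_{ji}=\sum_{k<N}\pi_j(k+1)\pi_i(k)=\pi_j(N)\pi_i(N-1)-\pi_j(0)\pi_i(-1).
$$

Write $u_j=\sqrt{\delta_j}\,\phi_j$. By (4) and the symmetry of the $\pi_j$,

$$
u^\top Fu-\|u\|^2=\sum_{i,j<r}\delta_i\delta_j\phi_i\phi_j\Big(e^{|t_i-t_j|}-(-1)^{i+j}e^{-|t_i-t_j|}\Big). \tag{15}
$$

The bracket is nonnegative, and it is at least $2$ when $i+j$ is odd. The sums of $\delta_j$ over the two parity classes are $s_\pm=r(r\pm1)/(4N)$. Take $\phi_j=s_\pm^{-1/2}$ on the respective classes. Then $\|u\|^2=2$, and (15) is at least $4\sqrt{s_+s_-}$. This proves the first lower bound in (12).

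For the second, (4) gives

$$\pi_j(N)^2=B(N,j+1)-B(N,j),\qquad \pi_j(N-1)^2=b_j-b_{j+1},$$

where $b_j=\prod_{l=1}^j\frac{N-l}{N-1+l}\le1/B(N,j)$. Summing over $j<r$,

$$\|\zeta_N\|^2=e^{2a}-1,\qquad \|\zeta_{N-1}\|^2\ge1-e^{-2a}.$$

Both vectors have positive entries, so their unit bisector $u$ satisfies

$$(u^\top\zeta_N)(u^\top\zeta_{N-1})\ge\tfrac12\|\zeta_N\|\,\|\zeta_{N-1}\|\ge\sinh a .$$

By (5) and the Cauchy–Schwarz inequality, $\|F-\zeta_N\zeta_{N-1}^\top\|\le1$. Hence $u^\top Fu\ge\sinh a-1$, and (14) applies.

*Uniform sharpness.* It suffices to treat sequences with $r\to\infty$ along which $a$ has a limit in $[0,\infty]$. The product defining $B$ gives

$$\frac{r^2}{2N+1}\le a\le\frac{r^2}{2(N+1-r)}. \tag{16}$$

In particular, if $a$ stays bounded, then $r/N\to0$ and $a\sim r^2/(2N)=\sum_{j<r}\delta_j$.

If $a\to0$, then $\cosh\xi-1\sim a$, and the first lower bound proves (13). If $a\to\infty$, then $\xi-a\to0$, and the second lower bound proves (13).

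Suppose finally that $a\to a_0\in(0,\infty)$, so that $\xi\to\xi_0$. Then $\max_j\delta_j\to0$, and $t_j=\sum_{i<j}\delta_i+o(1)$ uniformly in $j<r$. In (15) choose $\phi_j=\phi(t_j)$, where

$$\phi(t)=\cosh\big(\eta(t-a_0/2)\big),\qquad \eta=\xi_0/a_0=\coth(\xi_0/2).$$

The partial sums of $(-1)^i\delta_i$ have modulus at most $r/(2N)$. The sequences $i\mapsto\phi(t_i)e^{-|t_i-t_j|}$ are bounded and have bounded variation, uniformly in $j$ and $r$. By Abel summation, the alternating part of (15) is therefore $O(r/N)$. The remaining part and $\|u\|^2$ are Riemann sums, so the right side of (14) tends to

$$
\frac{\int_0^{a_0}\phi\,\psi\,dt}{\int_0^{a_0}\phi^2\,dt},\qquad \psi(t):=\int_0^{a_0}e^{|t-s|}\phi(s)\,ds .
$$

The function $\psi$ is the unique solution of $\psi''=\psi+2\phi$ with $\psi'(0)=-\psi(0)$ and $\psi'(a_0)=\psi(a_0)$. Since $\eta\tanh(\eta a_0/2)=1$, that solution is

$$\psi=\frac{2\phi}{\eta^2-1}=(\cosh\xi_0-1)\,\phi .$$

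This proves (13). ∎

**Remark 2.** The energy $\beta$ grows with the window, so it is useful to consider the signal power $\bar\beta=\beta/N$. For every $N\ge r$, unstable examples exist whenever $\nu_2<\frac12r\sqrt{r^2-1}\,\bar\beta$. Conversely, by (16), $\nu_2>\frac12r^2\bar\beta$ guarantees stability for all large $N$ at fixed power. More snapshots therefore do not remove the worst-case connectivity requirement. At the other extreme, $N=r$, the threshold is exponentially large: $\kappa_G(r,r)\sim2^{r-1}(\pi r)^{-1/4}$.

**Remark 3.** Multiplying the consensus term in (1) by a gain $\gamma$ replaces $L$ by $\gamma L$ in all the proofs. Stability is then guaranteed by

$$\gamma>\frac{(\cosh\xi-1)\,\beta}{\nu_2},\qquad 0<\alpha<\frac{2}{\beta+\gamma\nu_p}.$$

This rule needs a max-consensus for $\beta$, bounds on the Laplacian spectrum, and an upper bound on $r$ (at worst $N$). It needs no knowledge of the modes. By (6), the gain has the same effect on $K_{\rm d}$ as dividing the data by $\sqrt\gamma$. The stability of the original scheme thus depends on the units of measurement.

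### C. Window length for damped systems

The extremal examples above have modes near the unit circle. With a damping margin, a long enough window makes every network safe.

**Theorem 3.** *Let $r\ge2$, and consider data satisfying Assumption 1 whose true modes have modulus at most $e^{-\sigma}$, with $\sigma>0$.*

*(i) If $r\le N\le\frac1{2\sigma}\log\frac1{4\sigma}$, then on every connected graph some such data give $K_{\rm d}$ an eigenvalue of modulus greater than one.*

*(ii) For each $\varepsilon>0$ there is $\sigma_0(r,\varepsilon)>0$ with the following property. If $\sigma<\sigma_0$ and $N\ge\frac{1+\varepsilon}{2\sigma}\log\frac1\sigma$, then $K_{\rm d}$ is Schur for all such data on all connected graphs.*

*Proof.* For $u\in\mathbb C^r$ and $|\omega|=1$, put $f_k=\omega^ku^*F^k\zeta_0$ and $g_k=f_{k+1}-f_k$. Let $\Sigma=\sum_{k<N}|g_k|^2$. By (5),

$$2\big(\operatorname{Re}(\omega u^*Fu)-\|u\|^2\big)=|f_N|^2-|f_0|^2-\Sigma. \tag{17}$$

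(i) Whiten the trajectory $e^{-\sigma k}(1,k,\dots,k^{r-1})^\top$. Take $\omega=1$, and choose a real $u$ such that $f_k=f(k)$ with $f(t)=te^{-\sigma t}$. Then

$$\Sigma\le\int_0^Nf'(t)^2\,dt\le\min\{N,\,1/(4\sigma)\}.$$

If $N\le1/(4\sigma)$, then $f_N^2\ge N^2e^{-1/2}>N$. Otherwise, $f_N^2\ge4\sigma N^2>1/(4\sigma)$. In both cases (17) is positive, and Theorem 1(ii) applies with $\beta$ large.

(ii) Take $\sigma$ small enough that $m=\lceil1/\sigma\rceil$ lies between $r$ and $N$. Choose $c=c(r)\ge1$ such that $B(k,r)\le1+c/k$ for all $k\ge r$.

The sequence $y_k=e^{\sigma k}g_k$ obeys a recurrence of order $r$ with roots in the closed unit disc. Put $U_k=\sum_{l<k}|y_l|^2$. Lemma 2 and the Cauchy–Schwarz inequality give $|y_k|^2\le(c/k)U_k$. Thus $U_{k+1}\le(1+1/k)^cU_k$, and $U_k\le(k/m)^cU_m$ for $k\ge m$. Since $U_m\le e^2\Sigma$, we obtain for $k\ge N$

$$
|g_k|\le e\sqrt{c\sigma\Sigma}\,(\sigma k)^{c/2}e^{-\sigma k}\le C\sqrt{\sigma\Sigma}\;e^{-\sigma k/(1+\varepsilon/2)} .
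$$

Here and below, constants depend only on $r$ and $\varepsilon$. Because $f_k\to0$,

$$|f_N|\le\sum_{k\ge N}|g_k|\le C'\sigma^{\varepsilon/(4+2\varepsilon)}\sqrt\Sigma .$$

For small $\sigma$, (17) is therefore nonpositive for all $u$ and $\omega$. Hence $w(F)\le1$, and Theorem 1(i) concludes the proof. ∎

## IV. Analytical Case-Study

Take the dimensions used in [1]: three agents on a triangle, 300 pixels per agent, intensities in $[0,1]$, and $N=10$. Here $\nu_2=\nu_3=3$. In each field of view, let 100 pixels have intensity $k/10$ at time $k$, let one pixel have intensity $1$, and let the others be empty. Up to an isometric embedding, each local snapshot is $(k,1)^\top$, so

$$
X_iX_i^\top=\begin{bmatrix}285&45\\45&10\end{bmatrix},\qquad
Y_iX_i^\top=\begin{bmatrix}330&55\\45&10\end{bmatrix}.
$$

The derivation of (6) and (7) does not use stability. The two spurious blocks equal $Y_iX_i^\top(X_iX_i^\top+3I)^{-1}$, and their eigenvalues solve

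$$573\mu^2-890\mu+275=0 .$$

The larger root is $(445+\sqrt{40450})/573\approx1.128$, although both true modes equal $1$ and the training residual is zero. An error along a corresponding eigenvector grows by a factor of about $5.4$ over the 14-step horizon of [1]. By continuity, the instability persists when the snapshots are multiplied by $\rho^k$ with $\rho$ slightly below one, and Assumption 1 then holds.

In this example $\beta\approx292.2$ and $\nu_2/\beta\approx0.010$, while Theorem 2 gives $0.173\le\kappa_G(10,2)\le0.205$. The gain $\gamma=21$ is therefore safe for every stable two-mode data set with this window and energy.

The instability also occurs with well-damped modes. On the same graph, take $N=2$ and local snapshots $0.8^k(10k,1)^\top$. Both true modes equal $0.8$. The spurious eigenvalues solve $269.92\mu^2-413.536\mu+40.96=0$, and the larger one is about $1.43$.

## V. Conclusion

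Convergence to a least-squares solution does not ensure that distributed Koopman learning preserves stability. For trajectories spanning an invariant subspace, the worst case is governed by the ratio $\nu_2/\beta$. The threshold $\cosh\xi-1$ is always sufficient, is asymptotically necessary on every connected graph, and can be met with a scalar gain. For finite $r$, the critical ratio is bracketed by (12), and its exact value is not determined here. Guarantees for noisy data and for dictionaries without an invariant span also remain open.
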